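# The Sharp Exponent of the Average Loss from Modeling Errors in Smooth, Dominated Markov Decision Problems with Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is optimized for a nominal risk-sensitive Markov decision process (MDP) and then used when the model parameter is off by $\delta$. We determine the order of the resulting loss for discounted and finite-horizon MDPs with nested spectral risk measures of bounded spectrum. We assume that the data are $C^2$ in a finite-dimensional parameter, that the action sets do not depend on it, and that the transition densities are uniformly bounded with respect to one reference measure. The loss is then $O(\delta^{3/2-\epsilon})$ for every $\epsilon>0$, both on average over the parameter and at almost every parameter. No margin, convexity or uniqueness condition is needed. For a fixed spectrum, the critical exponent of the average loss over this class is exactly $1+\beta$, where $\beta\in[1/2,1]$ is a smoothness index of the spectrum. The exponent is $3/2$ for conditional value-at-risk and $2$ for Lipschitz spectra. Without the density bound, or under mean-semideviation, the loss can be linear at every parameter.

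## 1. Introduction

A risk-sensitive controller is usually optimized once, for one estimate of the system and of the decision maker's (DM's) attitude to risk, and is then left in service. Shao, Gupta and Haskell [24] formalize this by letting a parameter $\theta$ determine the kernel, costs and risk measure of an MDP. They give conditions for the optimal value to be continuous or Lipschitz in $\theta$. Their motivation is that the DM should be able to skip re-optimization after a small change of $\theta$.

Continuity does not settle that matter. If $\theta$ moves by $\delta$, the cost of every policy typically moves by an amount of order $\delta$. The DM needs to know how much of this amount re-optimization could recover. This leads to the following question: **(Q)** Is the loss from keeping the nominal optimal policy of smaller order than the modeling error, and what is its order?

For a risk-neutral DM, the cost of a fixed policy is smooth in $\theta$, and an envelope argument gives order $\delta^2$ on average. This argument fails under conditional value-at-risk (CVaR). The cost of a fixed policy can have a kink whenever two successor states exchange ranks at the quantile. Moreover, the optimizer can seek out these kinks, so they need not be exceptional (Example 6.5). We show that bounded transition densities limit this effect, and that what remains of it lowers the exponent from $2$ to exactly $3/2$.

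### 1.1. Applications with Parametric Uncertainty

The following consequences hold for spectral risk measures under the smoothness and bounded-density conditions of Assumptions 3.1 and 4.1.

**1.1.1. Degrading equipment.** Suppose a scalar wear parameter crosses an interval, and the policy is recomputed at $N$ equally spaced values. The loss, averaged over the interval, is $O(N^{-3/2+\epsilon})$. A Lipschitz bound gives only $O(N^{-1})$.

**1.1.2. Data-driven control.** If $\theta$ is estimated at rate $n^{-1/2}$, then the plug-in policy loses $O_P(n^{-3/4+\epsilon})$ for almost every true parameter.

**1.1.3. Preference elicitation.** The parameter may include the tail level and the weight of a mean-CVaR criterion. For almost every parameter, errors in these quantities have no first-order effect on the suboptimality of the chosen policy.

### 1.2. Related Works

Markov risk measures are due to Ruszczyński [23]; see also [3]. Parametric continuity of risk-neutral MDPs is studied in [9], and Lipschitz continuity in [10]. The paper [24] carries both over to Markov risk measures. Pichler and Schlotter [21] bound changes of risk-averse values by the nested distance. Losses of policies designed for an incorrect model are studied in [13, 5], and policy stability under the entropic criterion in [4]. Worst-case sample complexity for nested CVaR and related criteria is treated in [7, 20]. For CVaR it corresponds to a loss of order $n^{-1/2}$.

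The principle that small optimization errors have second-order cost is classical [2]. The envelope theorems of Milgrom and Segal [19] allow arbitrary choice sets, but use differentiability of the objective for a fixed choice, which is what fails here. Fast rates for learned policies are known for linear-quadratic control [18], under margin or other regularity conditions [11, 26], and for single-stage empirical risk minimization over Donsker classes [17]. We know of no earlier superlinear loss bound for general nested spectral risk measures.

Several tools below are borrowed. The square root that arises from counting crossings is analogous to the one in bounds for levels of line arrangements [16]. We use $K$-functionals and thresholding from nonlinear approximation [8], and a version of the modulus of variation [6]. The Cantor set in Section 5.3 is the one in Kahane's construction of Besicovitch sets [12]. Lemma 5.3 plays the role of the implicit function theorem for differences of convex functions. That theorem holds in finite dimension [25] and fails in Hilbert space [14], so a different argument is needed for general state spaces.

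### 1.3. Contributions and Outline of this Paper

1. For smooth, dominated MDPs with bounded spectra, we prove an average and almost-everywhere loss bound with any exponent below $3/2$ (Theorem 4.2). It holds for every discount factor below one, with constants independent of the state and action spaces.
2. For every fixed bounded spectrum, we determine the critical exponent of the average loss over this class (Theorems 4.2 and 4.4). Every value in $[3/2,2]$ occurs.
3. We show that the density bound cannot be dropped, and that the result does not extend to all law-invariant coherent risk measures (Section 6.2).

Section 2 formulates the problem and Section 3 gives the risk-neutral benchmark. Section 4 states the results and Section 5 proves them, with four lemmas deferred to the appendices. Section 6 contains examples, and Section 7 concludes.

### 1.4. Notation and Definitions

**1.4.1. Spaces.** The norm $\|f\|_{C^2}$ is the largest supremum norm of $f$ and its partial derivatives of order at most two. For a function $X$ on a set $\mathcal S$, we write $\Delta X(s,s')=X(s)-X(s')$.

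**1.4.2. Spectral risk measures.** A *spectrum* is a bounded nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with integral one. We take it to be continuous at $0$ and $1$. If a bounded cost $X$ has quantile function $F_X^{-1}$ under $P$, set
$$\rho^P_\varphi(X)=\int_0^1\varphi(u)F_X^{-1}(u)\,du .$$
This is a coherent risk measure [1]. The spectrum $\alpha^{-1}\mathbf 1_{[1-\alpha,1]}$ gives CVaR with tail probability $\alpha\in(0,1]$. By [22],
$$\mathrm{CVaR}^P_\alpha(X)=\min_{y\in\mathbb R}\{y+\alpha^{-1}E_P(X-y)_+\},\tag{1.1}$$
and the upper $(1-\alpha)$-quantile of $X$ is a minimizer. Every $\rho_\varphi^P$ is a mixture $\int\mathrm{CVaR}^P_\alpha\,\mu(d\alpha)$ with $\int\alpha^{-1}\mu(d\alpha)=\|\varphi\|_\infty$ [1, 15].

**1.4.3. The index of a spectrum.** With the infimum taken over Lipschitz functions $h$ on $[0,1]$, define
$$K_\varphi(t)=\inf_h\{\|\varphi-h\|_{L^1}+t\,\mathrm{Lip}(h)\},\qquad \beta(\varphi)=\sup\{b\le1:K_\varphi(t)=O(t^b)\text{ as }t\downarrow0\}.$$
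Taking for $h$ a moving average of $\varphi$ of width $\sqrt t$ gives
$$K_\varphi(t)\le2\|\varphi\|_\infty\sqrt t.\tag{1.2}$$
Hence $\beta(\varphi)\in[1/2,1]$.

## 2. Problem Formulation

The parameter space is $\Theta=[0,1]^d$. The state space $\mathcal S$ and the action space are Borel spaces. The admissible action set $\Gamma(s)$ does not depend on $\theta$, so a nominal policy stays feasible. The model has a Borel cost $c(s,a,\theta)$, a Borel kernel $q(\cdot|s,a,\theta)$, a discount factor $\gamma(\theta)\in[0,\bar\gamma]$ with $\bar\gamma<1$, and a spectrum $\varphi_\theta$.

### 2.1. Risk-Sensitive Problem

For a bounded Borel function $X$ on $\mathcal S$, put
$$H(X;s,a,\theta)=c(s,a,\theta)+\gamma(\theta)\,\rho_{\varphi_\theta}^{q(\cdot|s,a,\theta)}(X).$$
A *policy* is a Borel selector $\pi$ of $\Gamma$. Its cost $J$ and the optimal value $v$ are the bounded solutions of
$$J(s,\theta;\pi)=H(J(\cdot,\theta;\pi);s,\pi(s),\theta),\qquad v(s,\theta)=\min_{a\in\Gamma(s)}H(v(\cdot,\theta);s,a,\theta).$$
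A policy is *optimal for* $\theta$ if it attains this minimum at every state. We assume throughout that $v(\cdot,\theta)$ is Borel and that an optimal policy exists for each $\theta$. This holds in finite models and under standard continuity and compactness conditions [23, 3].

An undiscounted problem with horizon $T$ and time-dependent costs and kernels is a special case. Use the states $(t,s)$, a cost-free absorbing state after time $T$, any constant $\gamma\in(0,1)$, and the costs $\gamma^{-t}c_t$. By positive homogeneity, values at time zero are unchanged. If the assumptions below hold at each stage, they hold for this stationary model, with constants that also depend on $T$ and $\gamma$.

### 2.2. Perturbation of Risk-Sensitive MDPs

Let $B(\theta,\delta)$ be the open Euclidean ball. Define the *local loss*
$$\mathcal L_\delta(s,\theta)=\sup\big\{J(s,\theta_2;\pi)-v(s,\theta_2):\ \theta_1,\theta_2\in\Theta\cap B(\theta,\delta),\ \pi\text{ optimal for }\theta_1\big\}.$$
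The nominal parameter $\theta_1$, the true parameter $\theta_2$ and the tie-breaking rule are all chosen adversarially. The function $\mathcal L_\delta$ is nondecreasing in $\delta$ and lower semicontinuous in $\theta$. Question (Q) now has two parts.

**Q1.** Is $\mathcal L_\delta(s,\theta)=o(\delta)$ for almost every $\theta$?

**Q2.** For which $b$ is $\int_\Theta\mathcal L_\delta(s,\theta)\,d\theta=O(\delta^{1+b})$, uniformly over models?

An exceptional set is unavoidable. Two actions with costs $\pm(\theta-\frac12)$ give a linear loss at $\theta=\frac12$.

## 3. Results for the Risk-Neutral Case

**Assumption 3.1 (Smooth, Dominated MDP).** There is $M\ge1$ such that:

1. $\|\gamma\|_{C^2}\le M$, and $\|c(s,a,\cdot)\|_{C^2}\le M$ for all $(s,a)$.
2. For all $(s,a)$ and Borel $f$ with $|f|\le1$, the map $\theta\mapsto\int f\,dq(\cdot|s,a,\theta)$ has $C^2$ norm at most $M$.
3. There is a probability measure $\mathbb Q$ on $\mathcal S$ with $q(\cdot|s,a,\theta)\le M\mathbb Q$ for all $(s,a,\theta)$.

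Condition 3 is a uniformly bounded version of the density hypothesis in [24]. It holds on every finite state space. Conditions 2 and 3 hold for $S_{t+1}=f(S_t,A_t,\theta)+\xi_t$ when $\xi_t$ is a nondegenerate Gaussian and $\|f(s,a,\cdot)\|_{C^2}$ is uniformly bounded. No regularity in $s$ or $a$ is imposed.

**Theorem 3.2.** *Under Assumption 3.1 with $\varphi_\theta\equiv1$, we have $\int_\Theta\mathcal L_\delta(s,\theta)\,d\theta\le C\delta^2$, where $C$ depends only on $M,\bar\gamma,d$.*

We regard this as folklore. The functions $J(s,\cdot;\pi)$ are uniformly smooth, so the loss is controlled by second differences of $v$, and these integrate to $O(\delta^2)$. A proof is included at the end of Section 5.1.

## 4. Main Results

### 4.1. Superlinear Robustness

**Assumption 4.1 (Smooth Spectral Preferences).** There are a measure $\mu$ and measurable functions $w\ge0$ and $\alpha\in(0,1]$ such that
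$$\rho^P_{\varphi_\theta}=\int w(z,\theta)\,\mathrm{CVaR}^P_{\alpha(z,\theta)}\,\mu(dz),\qquad \int\Big(\|w(z,\cdot)\|_{C^2}+\Big\|\frac{w(z,\cdot)}{\alpha(z,\cdot)}\Big\|_{C^2}\Big)\mu(dz)\le M.$$

This assumption implies $\varphi_\theta\le M$. A spectrum $\varphi$ that does not depend on $\theta$ satisfies it with $M=1+\|\varphi\|_\infty$.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 4.1 hold. Let $\beta\in[1/2,1]$ satisfy $K_{\varphi_\theta}(t)\le2Mt^\beta$ for all $\theta$ and all $t\in(0,1]$. By (1.2), $\beta=1/2$ always qualifies. Fix $s\in\mathcal S$ and $0<b<\beta$.*

*(i) There is $C$, depending only on $M,\bar\gamma,d,\beta,b$, such that*
$$\int_\Theta\mathcal L_\delta(s,\theta)\,d\theta\le C\delta^{1+b}\qquad(0<\delta\le1).$$

*(ii) For almost every $\theta$, we have $\mathcal L_\delta(s,\theta)=O(\delta^{1+b})$ as $\delta\downarrow0$.*

For a fixed spectrum $\varphi$, the conclusions hold for every $b<\beta(\varphi)$, after enlarging $M$.

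**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, the following hold.*

*(i) For almost every $\theta$ and every $\pi$ optimal for $\theta$, the function $J(s,\cdot;\pi)$ is differentiable at $\theta$, with gradient $\nabla_\theta v(s,\theta)$.*

*(ii) For almost every $\theta$, if $\hat\theta_n\in\Theta$ satisfies $|\hat\theta_n-\theta|=O_P(n^{-1/2})$, then any policy optimal for $\hat\theta_n$ loses $O_P(n^{-(1+b)/2})$ at $\theta$.*

*(iii) Divide $\Theta$ into $N^d$ equal cubes, and use on each cube a policy optimal for its center. The loss integrated over $\Theta$ is $O(N^{-1-b})$.*

### 4.2. Sharpness

**Theorem 4.4.** *Fix a spectrum $\varphi$. Each model below has $d=1$ and horizon $T=1$, and only its costs depend on $\theta$. Each satisfies Assumptions 3.1 and 4.1 with $M$ depending only on $\|\varphi\|_\infty$. Losses are measured at the initial state.*

*(i) For every $b>\beta(\varphi)$ and every $C$, there are a finite model and $\delta\in(0,1]$ with $\int_\Theta\mathcal L_\delta\,d\theta>C\delta^{1+b}$.*

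*(ii) Suppose $\varphi$ has a jump in $(0,1)$. There is $c>0$ such that, for each small $\delta$, there is a finite model in which every policy loses at least $c\delta^{3/2}$ at all $\theta$ outside an interval of length $\delta$.*

*(iii) For $\mathrm{CVaR}_\alpha$ with $0<\alpha<1$, there is a single model, with compact state and action spaces and continuous data, in which*
$$\limsup_{\delta\downarrow0}\delta^{-3/2}\mathcal L_\delta>0\quad\text{for almost every }\theta.$$

### 4.3. Discussion

Theorem 4.2 answers Q1 affirmatively for this class. Together with Theorem 4.4(i), it shows that the critical value of $b$ in Q2 is $\beta(\varphi)$ when the spectrum is fixed. For CVaR, Theorem 4.4(ii) shows that no other way of choosing a policy from an approximate parameter improves the worst-case exponent. Theorem 4.4(iii) shows that the almost-everywhere exponent is sharp as well.

The results have three limitations. We do not prove the upper bound at the endpoint $b=\beta$. The constant obtained grows rapidly with $M$ and $(1-\bar\gamma)^{-1}$. Finally, as in [24], the parameter is held fixed while a policy is evaluated.

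## 5. Proofs of Main Results

### 5.1. Proof of Theorem 4.2

Say that two states *cross* between two parameters if the order of their values is reversed. The proof has three steps.

1. The failure of $v$ to be concave in $\theta$ is bounded by crossings.
2. Any family of functions with this property has few crossings.
3. The loss is bounded by crossings and a second difference of $v$.

Below, $C$ denotes constants depending only on $M,\bar\gamma,d,\beta,b$. Fix $r<1/b$ such that either $r=2$ or $1/\beta<r<2$. Write $\|\cdot\|_r$ for the norm of $L^r(\mathbb Q\otimes\mathbb Q)$.

The map $H$ is convex and nondecreasing in $X$. For bounded $g\ge0$ and constants $k\ge0$, subadditivity together with $\varphi_\theta\le M$ and $q\le M\mathbb Q$ gives
$$H(X+g+k;s,a,\theta)\le H(X;s,a,\theta)+M^2\int g\,d\mathbb Q+\bar\gamma k.\tag{5.1}$$
Applying this along an optimal policy yields the comparison principle
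$$X(s)\le H(X;s,a,\theta)+k\ \text{ for all admissible }(s,a)\quad\Longrightarrow\quad X\le v(\cdot,\theta)+\frac{k}{1-\bar\gamma}.\tag{5.2}$$
Both $v$ and $J$ are bounded in absolute value by $R=M/(1-\bar\gamma)$.

**Lemma 5.1.** *If $\|X\|_\infty\le R$, then $H(X;s,a,\cdot)$ is $C$-Lipschitz. Moreover, let $\|X_j\|_\infty\le R$ and $\theta_j\in\Theta$. For convex weights $\lambda_j$, put $\bar X=\sum\lambda_jX_j$ and $\bar\theta=\sum\lambda_j\theta_j$. Then*
$$\sum_j\lambda_jH(X_j;s,a,\theta_j)\le\sum_j\lambda_jH(X_j;s,a,\bar\theta)+C\sum_j\lambda_j\big(|\theta_j-\bar\theta|^2+\|X_j-\bar X\|_\infty^2\big).$$

*Proof.* See Appendix A. ∎

By contraction, $v(s,\cdot)$ and $J(s,\cdot;\pi)$ are $C$-Lipschitz. In particular $\mathcal L_\delta\le C\delta$.

Spectral risk measures are additive on comonotone costs. The next lemma makes this quantitative, and is the source of the exponent.

**Lemma 5.2.** *Let $\varphi\le M$ be a spectrum with $K_\varphi(t)\le2Mt^\beta$ on $(0,1]$. For every probability measure $P$ and all bounded $X_1,\dots,X_n$,*
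$$\sum_i\rho_\varphi^P(X_i)-\rho_\varphi^P\Big(\sum_iX_i\Big)\le Cn\,\Big\|\sum_i|\Delta X_i|-\Big|\sum_i\Delta X_i\Big|\Big\|_{L^r(P\otimes P)}.$$

*Proof.* See Appendix B. ∎

Over an infinite horizon, crossings create kinks, and kinks create further crossings. The following lemma controls this feedback. It does not require $C_0$ to be small, which is why every discount factor is allowed.

**Lemma 5.3.** *Let $\Pi=\{x_0<\dots<x_N\}\subset\mathbb R$, $r\ge1$ and $0<b<1/r$. Let $f_s:\Pi\to\mathbb R$ be $L$-Lipschitz and measurable in $s$. Put $D(x)=f_s(x)-f_{s'}(x)$, a function of the pair $(s,s')$. Suppose that, for all $s$ and all $x<y<z$ in $\Pi$,*
$$\frac{f_s(z)-f_s(y)}{z-y}-\frac{f_s(y)-f_s(x)}{y-x}\le C_0\Big\|\min\Big\{\frac{|D(x)|}{y-x},\frac{|D(z)|}{z-y}\Big\}\mathbf 1_{\{D(x)D(z)<0\}}\Big\|_r.\tag{5.3}$$
*Then, with $C'$ depending only on $C_0,r,b$,*
$$\sum_{i<N}\Big\|\frac{D(x_{i+1})-D(x_i)}{x_{i+1}-x_i}\mathbf 1_{\{D(x_i)D(x_{i+1})<0\}}\Big\|_r^{1/b}\le C'L^{1/b}.$$

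*Proof.* See Appendix C. ∎

**Step 1: concavity up to crossings.** Parametrize a segment in $\Theta$ by arc length, and write $v_x$ for the value function at the point $x$. For $x<y<z$, let $\lambda=(z-y)/(z-x)$, $\bar v=\lambda v_x+(1-\lambda)v_z$ and $D(x)=\Delta v_x$.

For every admissible $(s,a)$, the Bellman equation, Lemma 5.1 and Lemma 5.2 give, in turn,
$$\begin{aligned}\bar v(s)&\le\lambda H(v_x;s,a,x)+(1-\lambda)H(v_z;s,a,z)\\&\le\lambda H(v_x;s,a,y)+(1-\lambda)H(v_z;s,a,y)+C(y-x)(z-y)\\&\le H(\bar v;s,a,y)+k,\end{aligned}$$
where
$$k=C\big\|\min\{\lambda|D(x)|,(1-\lambda)|D(z)|\}\mathbf 1_{\{D(x)D(z)<0\}}\big\|_r+C(y-x)(z-y).$$
The last step also uses $q\le M\mathbb Q$. By (5.2), $\bar v-v_y\le k/(1-\bar\gamma)$.

Multiply this inequality by $(z-x)/((y-x)(z-y))$. The result is (5.3) for $v$, with an extra term $C(z-x)$ on the right. Hence $f_s(x)=v_x(s)-Cx^2$ satisfies (5.3) with $C_0,L\le C$, and it has the same differences $D$.

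**Step 2: crossings are rare.** Put $D_\theta=\Delta v(\cdot,\theta)$ and
$$\chi(\theta,\theta')=\big\|(D_\theta-D_{\theta'})\mathbf 1_{\{D_\theta D_{\theta'}<0\}}\big\|_r.$$
For $h\ne0$, split $\Theta$ into maximal progressions $\theta,\theta+h,\dots,\theta+Nh$. Each has $N\le\sqrt d/|h|$. By Step 1, Lemma 5.3 and Hölder's inequality,
$$\sum_{i<N}\chi(\theta+ih,\theta+(i+1)h)\le C|h|N^{1-b}\le C|h|^b.$$
The starting points form the set $\Theta\setminus(\Theta+h)$, of volume at most $\sqrt d\,|h|$. Integrating over them gives
$$\int_{\Theta\cap(\Theta-h)}\chi(\theta,\theta+h)\,d\theta\le C|h|^{1+b}.\tag{5.4}$$

**Step 3: from crossings to loss.** Fix a simplex containing $B(0,3)$ whose vertices $h_0,\dots,h_d$ sum to zero. Let $c_d=\max_i|h_i|$ and $\Theta_\delta=[c_d\delta,1-c_d\delta]^d$. The set $\Theta\setminus\Theta_\delta$ contributes $O(\delta^2)$ to the integral of $\mathcal L_\delta$, so fix $\theta\in\Theta_\delta$.

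Let $\Sigma$ be the simplex with vertices $\theta^i=\theta+\delta h_i$. Let $\bar v(s,\cdot)$ be the affine function that agrees with $v(s,\cdot)$ at these vertices. For $\xi\in\Sigma$, define
$$u(s,\xi)=v(s,\xi)-\bar v(s,\xi),\qquad G(s,a,\xi)=H(\bar v(\cdot,\xi);s,a,\xi)-\bar v(s,\xi),$$
and put $e=\delta^2+\sum_{i<j}\chi(\theta^i,\theta^j)$.

We claim that, for every convex combination $\bar\xi=\sum\lambda_j\xi_j$ in $\Sigma$,
$$\sum_j\lambda_jG(s,a,\xi_j)\le G(s,a,\bar\xi)+Ce.\tag{5.5}$$
Let $\lambda'_i$ be the barycentric coordinates of $\bar\xi$. Lemma 5.1 and convexity in $X$ give
$$\sum_j\lambda_jH(\bar v(\cdot,\xi_j);s,a,\xi_j)\le\sum_i\lambda_i'H(v(\cdot,\theta^i);s,a,\bar\xi)+C\delta^2.$$
For real numbers $D_i$, we have
$$\sum_i\lambda_i'|D_i|-\Big|\sum_i\lambda_i'D_i\Big|\le\sum_{i<j}|D_i-D_j|\mathbf 1_{\{D_iD_j<0\}}.$$
So Lemma 5.2 bounds the right side of the preceding display by $H(\bar v(\cdot,\bar\xi);s,a,\bar\xi)+Ce$. Since $\bar v$ is affine, (5.5) follows.

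At the vertices, $G\ge0$ by the Bellman equation. Thus (5.5), followed by (5.2), gives
$$G\ge-Ce\quad\text{and}\quad u\ge-Ce\qquad\text{on }\Sigma.\tag{5.6}$$

Now let $\xi_1,\xi_2\in B(\theta,\delta)$, and let $\pi$ be optimal for $\xi_1$. Since $\bar v\le v+Ce$, we have $G(s,\pi(s),\xi_1)\le u(s,\xi_1)+Ce$. The point $\xi_1$ is the midpoint of $\xi_2$ and $2\xi_1-\xi_2\in\Sigma$. Hence (5.5) and (5.6) yield
$$G(s,\pi(s),\xi_2)\le g(s):=2u_+(s,\xi_1)+Ce.$$
Put $W=J(\cdot,\xi_2;\pi)-\bar v(\cdot,\xi_2)$ and $k=\sup(W-g)_+$. The equation for $J$ and (5.1) give $W\le g+M^2\int g\,d\mathbb Q+\bar\gamma k$. Therefore $k\le M^2(1-\bar\gamma)^{-1}\int g\,d\mathbb Q$, and
$$J(s,\xi_2;\pi)-\bar v(s,\xi_2)\le C\Big(u_+(s,\xi_1)+\int u_+(\cdot,\xi_1)\,d\mathbb Q+e\Big).\tag{5.7}$$

Take $\theta_1,\theta_2$ as in the definition of $\mathcal L_\delta$. Since $v\le J$, (5.7) with $(\xi_1,\xi_2)=(\theta,\theta_1)$ bounds $u_+(\cdot,\theta_1)$ in terms of $u_+(\cdot,\theta)$. Apply (5.7) again with $(\theta_1,\theta_2)$, and use $v\ge\bar v-Ce$ and $u_+\le u+Ce$. For constants $C$ and $C''$, we obtain
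$$\mathcal L_\delta(s,\theta)\le C\Big(u(s,\theta)+\int u(\cdot,\theta)\,d\mathbb Q\Big)+C''e.\tag{5.8}$$
Here $u(s,\theta)=v(s,\theta)-\frac1{d+1}\sum_iv(s,\theta+\delta h_i)$.

It remains to integrate. The function $V(h)=\int_{\Theta_\delta}v(s,\theta+h)\,d\theta$ has a $C$-Lipschitz gradient for $|h|\le c_d\delta$. Indeed, each partial derivative is a difference of integrals of $v$ over two opposite faces. Since $\sum h_i=0$, it follows that $|\int_{\Theta_\delta}u(s,\theta)\,d\theta|\le C\delta^2$ for every $s$. By (5.4), $e$ integrates to at most $C\delta^{1+b}$. Integrating (5.8) proves (i).

For (ii), apply (i) with an exponent in $(b,\beta)$. The series $\sum_k2^{k(1+b)}\mathcal L_{2^{-k}}(s,\theta)$ is then integrable, hence finite almost everywhere. Monotonicity in $\delta$ completes the proof. ∎

For the expectation, the left side of Lemma 5.2 vanishes. Step 3 then holds with $e=\delta^2$, which proves Theorem 3.2.

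### 5.2. Proof of Corollary 4.3

By Rademacher's theorem, $v(s,\cdot)$ is differentiable almost everywhere. By Theorem 4.2(ii), for almost every $\theta$ and every $\pi$ optimal for $\theta$,
$$0\le J(s,\theta+h;\pi)-v(s,\theta+h)\le\mathcal L_{2|h|}(s,\theta)=o(|h|).$$
This gives (i). Parts (ii) and (iii) follow from Theorem 4.2(ii) and (i), respectively, by taking $\theta_2=\theta$ in the definition of $\mathcal L_\delta$. ∎

### 5.3. Proof of Theorem 4.4

For an interval $I\subset[0,1]$ with left half $I^-$ and right half $I^+$, put $\kappa(I)=\int_{I^+}\varphi-\int_{I^-}\varphi$.

**Lemma 5.4.** *Let $1/2<b\le1$. Suppose there is $C$ such that $\sum_{j\le N}\kappa(I_j)\le C(N/n^2)^b$ for every integer $n\ge2$ and all non-overlapping intervals $I_1,\dots,I_N\subset[0,1]$ of length $2/n$. Then $\beta(\varphi)\ge b$.*

*Proof.* See Appendix D. ∎

**A finite model.** Take such intervals in increasing order, and suppose $\kappa:=\sum_j\kappa(I_j)>0$. Put $n_1=\lceil n/N\rceil$ and $\varepsilon=1/(nn_1)\le N/n^2$. There are three kinds of terminal states:

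- *fixed* states, with costs $3j/n+i\varepsilon$ for $1\le j\le N$ and $0\le i<n_1$;
- *moving* states, with costs $\theta+l/n$ for $-n\le l\le2n$;
- *separators*, with costs $(3j+2)/n$ for $0\le j\le N$.

The actions are the numbers $a\in\varepsilon\mathbb Z\cap[0,1]$. Write $a=l/n+i\varepsilon$ with $0\le i<n_1$. For each $j$, action $a$ gives probability $1/n$ to the fixed state of cost $3j/n+i\varepsilon$. It gives the same probability to the moving state of cost
$$\theta+(3j-l)/n=3j/n+i\varepsilon+(\theta-a).$$
The separators receive, in order, the lengths of the $N+1$ gaps that the intervals $I_j$ leave in $[0,1]$. There are at most $2n$ fixed states and $4n$ moving states, so all these laws lie below one measure of total mass at most $7$.

Let $\Psi_a(\theta)$ be the risk of the terminal cost. It is convex in $\theta$. For $|\theta-a|\le1/n$, the $j$th pair of states occupies the quantile range $I_j$. Its moving state occupies $I_j^-$ if $\theta<a$, and $I_j^+$ if $\theta>a$. So in this range $\Psi_a$ is affine on each side of $a$, with slopes in $[0,1]$ that differ by $\kappa$.

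Let $\bar\sigma$ be the mean of the two slopes, and give action $a$ the initial cost $-\Psi_a(a)-\bar\sigma(\theta-a)$. Its total cost satisfies $J(\theta;a)\ge\frac\kappa2|\theta-a|$, with equality when $|\theta-a|\le1/n$. Consequently $v\le\kappa\varepsilon/4$, and
$$J(\theta;a)-v(\theta)\ge\frac\kappa2\Big(|\theta-a|-\frac\varepsilon2\Big).\tag{5.9}$$

**Part (i).** For $b>1$, use two actions with costs $\pm(\theta-\frac12)$, for which $\int\mathcal L_\delta\,d\theta\ge\delta^2$.

Now let $\beta(\varphi)<b\le1$, and put $t=N/n^2\le1/4$. By (5.9), an action optimal for $\theta$ lies within $\varepsilon/2$ of $\theta$. It therefore loses at least $\kappa t/2$ at a parameter at distance $2t$ from $\theta$. Thus $\mathcal L_{3t}\ge\kappa t/2$ on all of $\Theta$. If (i) failed, we would have $\kappa\le Ct^b$ for all choices of intervals. Lemma 5.4 would then give $\beta(\varphi)\ge b$, a contradiction.

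**Part (ii).** Take $N=1$ and $n=\lceil\sqrt{2/\delta}\,\rceil$, and center $I_1$ at the jump. Then $\varepsilon\le\delta/2$, and $\kappa$ is at least the size of the jump divided by $n$. For $|\theta-a|\ge\delta/2$, (5.9) gives a loss of at least $\kappa\delta/8\ge c\delta^{3/2}$.

**Part (iii).** Let $\mathcal C=\{\sum_{k\ge1}\epsilon_k4^{-k}:\epsilon_k\in\{0,1\}\}$, with its fair-coin measure $\nu$. The terminal states are two copies of $\mathcal C$ and two further points. The terminal cost $X_\theta$ is $x$ on the first copy, $\theta-2y$ on the second, and $\pm2$ at the two points.

An action is a pair $(x_0,y_0)\in\mathcal C^2$. Put $a=x_0+2y_0$. Base-four expansions show that $a$ ranges over all of $[0,1]$.

Let $\varepsilon=\min\{\alpha,1-\alpha\}/2$. The action places the measure $\varepsilon\nu$ on each copy. It divides the remaining mass between the two points so that the event
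$$A=\{x>x_0\}\cup\{y<y_0\}\cup\{\text{the point of cost }2\}$$
has probability $\alpha$. Its initial cost is $(\theta-a)^2-\alpha^{-1}E[X_\theta\mathbf 1_A]$. These data are continuous because $\nu$ has no atoms. All the laws lie below one measure of mass $4$.

For any event $A'$ of probability $\alpha$, we have $\mathrm{CVaR}_\alpha(X_\theta)\ge\alpha^{-1}E[X_\theta\mathbf 1_{A'}]$. Equality holds for $A'=A$ and $\theta=a$, since then $X_\theta\ge x_0$ on $A$ and $X_\theta\le x_0$ off $A$. Thus $v=0$, and the optimal actions are those with $a=\theta$.

Suppose that the $k$th digits of $x_0$ and $y_0$ both vanish. Let $E_1$ consist of the points of the first copy that share the first $k-1$ digits of $x_0$ and have $k$th digit $1$. Define $E_2$ in the second copy in the same way from $y_0$. Then $E_1\subset A$ and $E_2\cap A=\emptyset$, and both sets have probability $\varepsilon2^{-k}$. On $E_1\times E_2$ we have $x+2y\le a+4\cdot4^{-k}$. Taking $A'=(A\setminus E_1)\cup E_2$ gives
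$$J(a+5\cdot4^{-k};x_0,y_0)\ge(\varepsilon/\alpha)\,8^{-k}.$$
Almost every $a\in(0,1)$ has infinitely many zero digits in base four, which proves (iii). ∎

## 6. Loss Exponents of Particular Risk Measures

### 6.1. The Index of a Spectrum

For Lipschitz $h$ we have $\kappa(I)\le\|\varphi-h\|_{L^1}+\mathrm{Lip}(h)|I|^2/4$. Hence
$$K_\varphi(|I|^2/4)\ge\kappa(I).\tag{6.1}$$

**Example 6.1 (CVaR and Mean-CVaR).** If $\varphi$ jumps inside $(0,1)$, then (1.2) and (6.1) give $\beta(\varphi)=1/2$. The loss exponent is $3/2$, however small the jump. The family $(1-\lambda(\theta))E+\lambda(\theta)\mathrm{CVaR}_{\alpha(\theta)}$ satisfies Assumption 4.1 whenever $\lambda:\Theta\to[0,1]$ and $\alpha:\Theta\to(0,1]$ are $C^2$.

**Example 6.2 (Mean-Gini).** A Lipschitz spectrum, such as $1+\lambda(2u-1)$ with $\lambda\in[0,1]$, has index $1$. Its loss exponent is the risk-neutral value $2$.

**Example 6.3 (Power Spectra).** Let $\varphi(u)=(1+k)u^k$ with $0<k<1$. The choice $h(u)=\varphi(\max\{u,\sqrt t\})$ gives $K_\varphi(t)=O(t^{(1+k)/2})$. Inequality (6.1) with $I=[0,2\sqrt t]$ gives a matching lower bound. The loss exponent is $(3+k)/2$.

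### 6.2. Linear Loss Outside the Assumptions

In both examples below, the horizon is one, $a,\theta\in[0,1]$, and the total cost is a positive multiple of $|\theta-a|$. The loss is therefore linear at every parameter.

**Example 6.4 (Mean-Upper-Semideviation).** Let $\rho(X)=EX+\lambda E(X-EX)_+$ with $0<\lambda\le1$. This law-invariant coherent risk measure is one of the examples in [24]. Use three terminal states with costs $-1,0,1$ and probabilities $\frac13-t,\frac13,\frac13+t$, where $t=(\theta-a)/3$. Then
$$\rho(X)=2t+\lambda\big[(\tfrac13+t)(1-2t)-\tfrac t3\big]+\tfrac\lambda3|t|.$$
Cancel the polynomial part with the initial cost. Assumption 3.1 holds, and $J(\theta;a)=\lambda|\theta-a|/9$.

**Example 6.5 (No Density Bound).** Let $\varphi$ be any nonconstant spectrum. Action $a$ leads with equal probabilities to the states $(a,\pm)$, whose terminal costs are $\pm(\theta-a)$. Only condition 3 of Assumption 3.1 fails, and $J(\theta;a)=\kappa([0,1])\,|\theta-a|$.

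## 7. Conclusion

In smooth, dominated MDPs with bounded spectral risk measures, re-optimizing after a small modeling error has no first-order value at almost every parameter. For a fixed spectrum $\varphi$, the worst-case average loss has critical exponent $1+\beta(\varphi)$, which equals $3/2$ for CVaR. It remains open whether the upper bound holds at the critical exponent itself, and which non-spectral risk measures admit a superlinear bound.

## Appendix A. Proof of Lemma 5.1

Fix $(s,a)$ and drop it from the notation. For a bounded measurable function $y$ of $z$, set
$$\Lambda(X,y,\theta)=c(\theta)+\gamma(\theta)\int\Big[w(z,\theta)y(z)+\frac{w(z,\theta)}{\alpha(z,\theta)}\int(X-y(z))_+\,dq(\cdot|\theta)\Big]\mu(dz).$$
By (1.1), $H(X;\theta)\le\Lambda(X,y,\theta)$. Equality holds at $\theta=\bar\theta$ for $y=y_X$, where $y_X(z)$ is the upper $(1-\alpha(z,\bar\theta))$-quantile of $X$ under $q(\cdot|\bar\theta)$. Quantiles satisfy $\|y_X-y_{X'}\|_\infty\le\|X-X'\|_\infty$.

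For arguments bounded by $R$, Assumptions 3.1 and 4.1 give $\|\Lambda(X,y,\cdot)\|_{C^2}\le C$ and
$$|\nabla_\theta\Lambda(X,y,\bar\theta)-\nabla_\theta\Lambda(X',y',\bar\theta)|\le C(\|X-X'\|_\infty+\|y-y'\|_\infty).$$
Since $\bar\theta$ is arbitrary, the first bound proves the Lipschitz claim. Put $\xi=\nabla_\theta\Lambda(\bar X,y_{\bar X},\bar\theta)$. Taylor's formula for $\Lambda(X_j,y_{X_j},\cdot)$ yields
$$H(X_j;\theta_j)\le H(X_j;\bar\theta)+\xi\cdot(\theta_j-\bar\theta)+C|\theta_j-\bar\theta|\big(|\theta_j-\bar\theta|+\|X_j-\bar X\|_\infty\big).$$
Averaging with the weights $\lambda_j$ cancels the linear term. ∎

## Appendix B. Proof of Lemma 5.2

Both sides are continuous in the joint law of $(X_1,\dots,X_n)$ under weak convergence on a compact set. We may therefore assume that $P$ is uniform on $\{1,\dots,N\}$. Label the points so that $\sum_iX_i$ is nondecreasing.

For a function $h$ on $[0,1]$ and $x\in\mathbb R^N$, put $h_k=\int_{(k-1)/N}^{k/N}h$ and $\langle h,x\rangle=\sum_kh_kx_k$. Let $x^*$ be the nondecreasing rearrangement of $x$. The left side of the lemma equals $\sum_i\langle\varphi,X_i^*-X_i\rangle$.

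For $k<l$ we have $\sum_j\Delta X_j(k,l)\le0$. Hence, for each $i$,
$$(\Delta X_i(k,l))_+\le\tfrac12\Big(\sum_j|\Delta X_j(k,l)|-\Big|\sum_j\Delta X_j(k,l)\Big|\Big).$$
So it suffices to prove that, for every $x\in\mathbb R^N$,
$$\langle\varphi,x^*-x\rangle\le C\zeta,\qquad\text{where}\quad\zeta^r=N^{-2}\sum_{k<l}(x_k-x_l)_+^r.\tag{B.1}$$
We may assume $\zeta>0$.

**Case $r=2$.** Summation by parts gives
$$\langle\varphi,x^*-x\rangle=\sum_{j<N}(\varphi_{j+1}-\varphi_j)\sum_{k>j}(x_k^*-x_k).$$
Each inner sum equals $\sum_{k\in A}x_k-\sum_{l\in A'}x_l$ for sets $A\subset\{1,\dots,j\}$ and $A'\subset\{j+1,\dots,N\}$ of the same size $m$. If $m>0$, this equals $m^{-1}\sum_{A\times A'}(x_k-x_l)$, which is at most $N\zeta$ by the Cauchy–Schwarz inequality. The nonnegative coefficients $\varphi_{j+1}-\varphi_j$ sum to at most $M/N$. This proves (B.1).

**Case $1/\beta<r<2$.** Put $z_j=2^j\zeta$. Fix a large integer $j_0$, and let $\omega$ be uniform on $[0,z_{j_0}]$. For $0\le j\le j_0$, let $x^{(j)}$ be obtained by sorting $x$ by the key $\lfloor(x_k+\omega)/z_j\rfloor$, keeping the original order among equal keys. Then
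$$\|x^*-x^{(0)}\|_\infty\le\zeta,\qquad\|x^{(j)}-x^{(j+1)}\|_\infty\le2z_j.$$
Also, $x^{(j_0)}=x$ with probability tending to one as $j_0\to\infty$.

We can pass from $x^{(j+1)}$ to $x^{(j)}$ by adjacent transpositions, one for each pair whose relative order changes. A pair $k<l$ changes order only if the level-$j$ key of $x_k$ exceeds that of $x_l$. This has probability at most
$$\min\{1,(x_k-x_l)_+/z_j\}\le\big((x_k-x_l)_+/z_j\big)^{r-1}.$$
For Lipschitz $h$, the transposition changes $\langle h,\cdot\rangle$ by at most $\mathrm{Lip}(h)N^{-2}(x_k-x_l)$. Therefore
$$E\langle\varphi,x^{(j)}-x^{(j+1)}\rangle\le2z_j\|\varphi-h\|_{L^1}+\mathrm{Lip}(h)\,\zeta^rz_j^{1-r}.$$
Optimizing over $h$ bounds this by $2z_jK_\varphi(2^{-jr})\le4M\zeta\,2^{j(1-r\beta)}$. These bounds are summable because $r\beta>1$. Letting $j_0\to\infty$ proves (B.1). ∎

## Appendix C. Proof of Lemma 5.3

Assume $C_0\ge1$, and fix $r<p<p_1<p_2=1/b$. In this appendix, an *interval* $[x,z]$ is the set of points of $\Pi$ between $x<z$ in $\Pi$, endpoints included. A *cell* is an interval with two points. Intervals are *non-overlapping* if they share at most endpoints.

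Let $Y_s[x,y]=(f_s(y)-f_s(x))/(y-x)$. For an interval $I$, define:

- $o_s(I)$, the largest minus the smallest value of $Y_s[x,y]$ over $x<y$ in $I$;
- $\mathcal N(I)=\{(s,s'):\min_ID\le0\le\max_ID\}$, and $\tau(I)=(\mathbb Q\otimes\mathbb Q)(\mathcal N(I))$;
- $\ell(I)=\mathrm{Lip}(D|_I)\,\mathbf 1_{\mathcal N(I)}$, a function of $(s,s')$;
- $\eta(I)=\|o(I)\|_{L^p(\mathbb Q)}+\|\ell(I)\|_p$.

All of these increase with $I$, and $\eta\le4L$. We prove that, for all non-overlapping intervals $P_i\subset I$,
$$\sum_i\eta(P_i)^{p_2}\le A\,\eta(I)^{p_2},\tag{C.1}$$
with $A$ depending only on $C_0,r,b$. The lemma follows by taking the $P_i$ to be the cells of $\Pi$.

The proof is by induction on $\tau(I)$. Subintervals on which $\tau$ drops are handled by the induction hypothesis. On the other subintervals, nearly the same pairs cross again and again. We show that this forces the differences of these pairs to be small at suitable points, so that (5.3) holds there with a small constant.

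**Choice of constants.** Define $\vartheta\in(0,1]$ by $1/r=\vartheta+(1-\vartheta)/p$. Step 2 produces a constant $C_1$ depending only on $p$ and $p_1$. For an integer $m\ge2$ and $\epsilon>0$, put
$$\epsilon_1=(2\epsilon)^{1/r-1/p},\qquad\epsilon_2=\Big(\frac{8C_0}{m-1}\Big)^\vartheta,\qquad\epsilon_0=C_0(\epsilon_1+\epsilon_2).$$
Choose $m$ large and then $\epsilon$ small, so that $m\epsilon_1\le1$ and $\epsilon_0\le1/(2C_1)$.

**The induction.** We show that (C.1) holds with a constant $A_n\ge1$ whenever $\tau(I)<n\epsilon$. For $n=0$ this is vacuous, and we take $A_0=1$. Since $\tau\le1$, at most $1+1/\epsilon$ steps are needed.

Assume the claim for $n$, and let $\tau(I)<(n+1)\epsilon$. Call a subinterval $I'$ *full* if $\tau(I')>\tau(I)-\epsilon$. Call it *elementary* if it is a cell or is not full. On elementary intervals, (C.1) holds with $A_n$.

Starting from the left, cut $I$ into successive shortest full intervals, possibly followed by a remainder that is not full. Each of these full intervals is a union of at most two elementary ones, as is seen by removing its last cell. Group the full intervals into consecutive *blocks* of $2m$, leaving fewer than $2m$ over.

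We use (5.3) in the following form. Let $\mathcal G$ be a set of pairs such that $\mathcal N(I)\setminus\mathcal G$ has measure at most $2\epsilon$. When $D(x)D(z)<0$, the minimum in (5.3) is at most
$$\frac{|D(x)|+|D(z)|}{z-x}\le\ell([x,z]).$$
Applying Hölder's inequality outside $\mathcal G$ gives, for $x<y<z$ in $I$,
$$Y_s[y,z]-Y_s[x,y]\le C_0\min\Big\{\frac{\|D(x)\mathbf 1_{\mathcal G}\|_r}{y-x},\frac{\|D(z)\mathbf 1_{\mathcal G}\|_r}{z-y}\Big\}+C_0\epsilon_1\eta([x,z]).\tag{C.2}$$

**Step 1: anchors.** We claim that each block $F$ has an interior cut point, its *anchor*, with the following property. If $x<y<z$ lie in $I$, one of $x,z$ is the anchor, and $y$ is not interior to $F$, then for all $s$,
$$Y_s[y,z]-Y_s[x,y]\le\epsilon_0\,\eta(F\cup[x,z]).\tag{C.3}$$

Let $a_0<\dots<a_{2m}$ be the cut points of $F$. We use only that each $[a_j,a_{j+1}]$ is full, and (5.3) is invariant under translation and reflection. So we may assume $a_0=0$ and $a_m\le a_{2m}/2$. Write $\eta=\eta(F)$ and $\mathcal N_j=\mathcal N([a_j,a_{j+1}])$.

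On $\mathcal N_0$ we have $|D(0)|\le a_1\ell(F)$. Apply (C.2) with $x=0$ and $\mathcal G=\mathcal N_0$, and multiply by $(z-y)/z$. For $a_1\le y<z\le a_m$, this gives
$$Y_s[0,z]-Y_s[0,y]\le C_0\eta a_1\Big(\frac1y-\frac1z\Big)+C_0\epsilon_1\eta.$$
Thus $g_s(y)=Y_s[0,y]+C_0\eta a_1/y$ satisfies $g_s(z)\le g_s(y)+C_0\epsilon_1\eta$. For $1\le j<m$, its oscillation on $[a_j,a_{j+1}]$ is therefore at most
$$d_j(s)=g_s(a_j)-g_s(a_{j+1})+2C_0\epsilon_1\eta.$$
Telescoping and $m\epsilon_1\le1$ give $\sum_{j=1}^{m-1}d_j(s)\le o_s(F)+3C_0\eta$.

Now $D(y)/y=g_s(y)-g_{s'}(y)+D(0)/y$. For a pair in $\mathcal N_j$, this function takes a nonnegative and a nonpositive value on $[a_j,a_{j+1}]$. Its absolute value there is at most its oscillation. Hence $Z_j=a_j^{-1}|D(a_j)|\mathbf 1_{\mathcal N_0\cap\mathcal N_j}$ satisfies
$$Z_j\le d_j(s)+d_j(s')+a_1\ell(F)\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big).$$
Summing and integrating gives $\sum_{j=1}^{m-1}\|Z_j\|_1\le8C_0\eta$.

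Membership in $\mathcal N_0$ also gives $Z_j\le\ell(F)$, so $\|Z_j\|_p\le\eta$. By interpolation, $\|Z_j\|_r\le\epsilon_2\eta$ for some $1\le j<m$. Take this $a_j$ as the anchor. Its distance to each endpoint of $F$ is at least $a_j$. So (C.2) with $\mathcal G=\mathcal N_0\cap\mathcal N_j$ gives (C.3).

**Step 2: coarse intervals.** Call an interval *coarse* if its endpoints are anchors or endpoints of $I$. Let $B$ be the least constant such that
$$\sum_{i=1}^k\eta(G_i)\le Bk^{1-1/p_1}$$
for all non-overlapping coarse $G_1,\dots,G_k$. It is finite because $\Pi$ is finite. We show that $B\le2C_1\eta(I)$.

Complete such a family to a partition $t_0<\dots<t_{k'}$ of $I$ into $k'\le3k$ coarse intervals. For $2\le i\le k'-3$, put $e_i=\epsilon_0\eta([t_{i-2},t_{i+3}])$, and let $y<z$ lie in $[t_i,t_{i+1}]$.

The block of the anchor $t_{i-1}$ lies in $[t_{i-2},t_i]$. Applying (C.3) to $(t_{i-1},y,z)$ gives $Y_s[y,z]\le Y_s[t_{i-1},y]+e_i$. Applying it to $(t_{i-1},t_i,y)$ and averaging slopes gives $Y_s[t_{i-1},y]\le Y_s[t_{i-1},t_i]+e_i$, which is trivial if $y=t_i$. The symmetric argument uses the anchor $t_{i+2}$. Together they yield
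$$Y_s[t_{i+1},t_{i+2}]-2e_i\le Y_s[y,z]\le Y_s[t_{i-1},t_i]+2e_i.$$
Consequently
$$o_s([t_i,t_{i+1}])\le Y_s[t_{i-1},t_i]-Y_s[t_{i+1},t_{i+2}]+4e_i.$$

Sum over $i$. The slopes telescope to at most $2o_s(I)$, and the at most four omitted intervals contribute at most $4o_s(I)$. The intervals $[t_{i-2},t_{i+3}]$ form five non-overlapping coarse families, so $\sum_ie_i\le15\epsilon_0Bk^{1-1/p_1}$. Therefore
$$\sum_{i=1}^ko_s(G_i)\le6o_s(I)+60\epsilon_0Bk^{1-1/p_1}.\tag{C.4}$$

Next fix a pair $(s,s')$. Discard the $G_i$ with $(s,s')\notin\mathcal N(G_i)$, and number the rest from left to right. Let $\widehat G_i$ be the smallest interval containing $G_i$ and $G_{i+2}$. These two intervals are disjoint, and $D$ takes a nonnegative and a nonpositive value on each. So $D$ has a nonnegative and a nonpositive chord slope on $\widehat G_i$. It follows that
$$\ell(G_i)\le o_s(\widehat G_i)+o_{s'}(\widehat G_i).$$
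The $\widehat G_i$ form three non-overlapping coarse families, and the last two $G_i$ contribute at most $2\ell(I)$. By (C.4),
$$\sum_{i=1}^k\ell(G_i)\le2\ell(I)+18\big(o_s(I)+o_{s'}(I)\big)+360\epsilon_0Bk^{1-1/p_1}.\tag{C.5}$$

Inequalities (C.4) and (C.5) hold for every subfamily. Hence the $j$th largest of the numbers $o_s(G_i)$ is at most $(6o_s(I)+60\epsilon_0B)j^{-1/p_1}$, and (C.5) gives the analogous bound for $\ell(G_i)$. Raise these bounds to the power $p<p_1$, sum over $j\le k$, and integrate. We obtain
$$\Big(\sum_{i=1}^k\eta(G_i)^p\Big)^{1/p}\le C_1\big(\eta(I)+\epsilon_0B\big)k^{1/p-1/p_1},$$
with $C_1$ depending only on $p$ and $p_1$. By Hölder's inequality, $B\le C_1(\eta(I)+\epsilon_0B)$. Since $C_1\epsilon_0\le1/2$, this gives $B\le2C_1\eta(I)$.

The $j$th largest $\eta(G_i)$ is at most $Bj^{-1/p_1}$, and $p_2>p_1$. Thus every non-overlapping coarse family satisfies
$$\sum_i\eta(G_i)^{p_2}\le C_2\,\eta(I)^{p_2},\tag{C.6}$$
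where $C_2\ge1$ depends only on $p,p_1,p_2$.

**Step 3: arbitrary intervals.** Consider first the $P_i$ that have an anchor in their interior. Enlarge each to the smallest coarse interval containing it. Taking alternate members splits the enlarged intervals into two non-overlapping families. By (C.6), these $P_i$ contribute at most $2C_2\eta(I)^{p_2}$ to (C.1).

Every other $P_i$ lies in one of the intervals $G$ into which the anchors divide $I$. Each such $G$ is a union of at most $8m+1$ elementary intervals. At most $8m$ of the $P_i\subset G$ contain a junction of two elementary intervals in their interior. The rest lie within elementary intervals. So the $P_i\subset G$ contribute at most
$$\big(8m+(8m+1)A_n\big)\eta(G)^{p_2}\le17mA_n\eta(G)^{p_2}.$$
Summing over $G$ with (C.6) proves (C.1) with $A_{n+1}=C_2(2+17mA_n)$. ∎

## Appendix D. Proof of Lemma 5.4

Constants here may depend on $\varphi$, $b$ and the constant in the hypothesis. Let $E_{k,j}$, $1\le j\le2^k$, be the dyadic intervals of length $2^{-k}$. Let $\nu_{k,j}$ be the increment of $\varphi$ over $E_{k,j}$. For $1<j<2^k$, monotonicity gives
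$$\nu_{k,j}\le2^k\big[\kappa(E_{k,j-1}\cup E_{k,j})+\kappa(E_{k,j}\cup E_{k,j+1})\big].$$
Splitting the indices by parity, we find that any $N$ such increments of level $k$ sum to at most
$$C2^k(N4^{-k})^b.\tag{D.1}$$
The two boundary increments can be included by enlarging $C$. Indeed, for $k\ge1$ we have $\nu_{k,1}=\sum_{l>k}\nu_{l,2}\le C2^{k(1-2b)}$ because $b>1/2$, and the right end is symmetric. At level zero the increment is at most $\|\varphi\|_\infty$.

Let $h_k$ be the piecewise linear interpolant of $\varphi$ on the level-$k$ grid. Then $h_{k+1}-h_k$ is a sum of tent functions supported on the $E_{k,j}$, with heights at most $\nu_{k,j}$ in absolute value.

Fix $t=2^{-l}$. Then $\|\varphi-h_l\|_{L^1}\le\|\varphi\|_\infty t$. At each level $k<l$, remove from $h_l$ the $N_k=\lfloor t4^k\rfloor$ tents with the largest $\nu_{k,j}$. By (D.1), this changes the function by at most $Ct^b$ in $L^1$ per level. Each remaining tent has
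$$\nu_{k,j}\le C2^k4^{-kb}(N_k+1)^{b-1}\le C2^{-k}t^{b-1}.$$
So each level contributes at most $Ct^{b-1}$ to the Lipschitz constant of the resulting function. Hence $K_\varphi(t)\le C(l+1)t^b$. Since $K_\varphi$ is nondecreasing, $\beta(\varphi)\ge b$. ∎
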